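\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mk}{\mathrel{-\mkern-6mu\circ\mkern-6mu-}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Continuity of the MMSE Beyond the Markov Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small perturbation of the measurement may change the minimum mean square error (MMSE) by a large amount. Domanovitz and Khina proved that this cannot happen if second moments converge and the perturbed measurement is conditionally independent of the parameter $X$ given the nominal measurement $Y$. We weaken this Markov condition and prove a converse. The perturbed measurement may now be any degraded version of $Y+\lambda M$, where the disturbance $M$ may depend on $X$; their setting is $M=0$. To every distribution of $Y$, singular ones included, we attach a field of normal spaces. Under a regularity assumption on $M$, at most the normal component of $M$ is revealed as $\lambda$ vanishes. The MMSE and its estimator are therefore continuous whenever this component does not improve the conditional mean of $X$. For scalar measurements this condition is also necessary. For vector measurements it is necessary if continuity is to persist under rotations of the normal component. We further show that the Markov condition can be dropped altogether exactly when $Y$ has full MMSE dimension, and we compute the exact limit of the MMSE for mixtures of distributions on manifolds.
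\end{abstract}

\section{Introduction}
\label{s:intro}

\IEEEPARstart{T}{he} minimum mean square error (MMSE) in estimating a random parameter $X$ from a measurement $Y$ is the basic performance limit of Bayesian estimation. It determines the mutual information across Gaussian channels through the I--MMSE formula~\cite{GSV}, and its behavior in weak noise defines a notion of dimension~\cite{WVdim}. The measurement in a real system always differs a little from the one in the model, so it is important to know when a small difference has a small effect on the MMSE.

In general it does not~\cite{WVfun,YL}. If $Y=0$, then $Y+\lambda X$ tends to $Y$ as $\lambda\downarrow0$, and yet reveals $X$ for every $\lambda>0$. Domanovitz and Khina~\cite{DK} excluded such leakage by the Markov condition
\begin{equation}
\label{eq:markov}
X\mk Y\mk Y_n .
\end{equation}
Their main theorem states that $\MMSE(X_n|Y_n)\to\MMSE(X|Y)$ if \eqref{eq:markov} holds, $(X_n,Y_n)\to(X,Y)$ in probability, and the second moment of $X_n$ converges to that of $X$. They asked which other conditions give continuity.

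Condition~\eqref{eq:markov} fails for many common impairments. Let $Z$ be standard Gaussian and independent of $(X,Y)$. The following questions are left open in~\cite{DK}.
\begin{itemize}
\item \textit{Signal-dependent noise.} For a positive function $\sigma$, does $\MMSE(X|Y+\lambda\sigma(X)Z)$ tend to $\MMSE(X|Y)$?
\item \textit{Crosstalk.} What is the limit of $\MMSE(X|Y+\lambda(X+Z))$?
\item \textit{Necessity.} For which measurements is a Markov condition needed at all?
\end{itemize}

In this work, we replace \eqref{eq:markov} by $X\mk Y+\lambda_nM\mk Y_n$, where $\lambda_n\to0$ and the disturbance $M$ may depend on both $X$ and $Y$. We construct orthogonal projections $\Pi_y$ that depend only on the distribution of $Y$. Under a regularity assumption on $M$, which holds in the first two examples and for $M=0$, we prove that
\begin{equation}
\label{eq:main}
\MMSE(X|Y,\Pi_YM)\le\liminf_{n\to\infty}\MMSE(X_n|Y_n)\le\limsup_{n\to\infty}\MMSE(X_n|Y_n)\le\MMSE(X|Y).
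\end{equation}
Nothing is assumed about the distribution of $Y$. Continuity thus follows from the \emph{normal Markov condition}
\begin{equation}
\label{eq:NM}
\E[X|Y,\Pi_YM]=\E[X|Y]\quad\text{a.s.}
\end{equation}
This is implied by $X\mk Y\mk\Pi_YM$, and it leaves the remaining component of $M$ free. The case $M=0$ is the theorem of~\cite{DK}.

Section~\ref{s:existing} reviews earlier work. Section~\ref{s:main} contains \eqref{eq:main} and the converse, which shows that \eqref{eq:NM} is necessary as well as sufficient. Section~\ref{s:eval} evaluates $\Pi_y$ for broad classes of distributions. Section~\ref{s:examples} gives examples that mark the limits of the results, and Section~\ref{s:discussion} lists open problems.

The proofs rest on one observation. The signed joint densities of $(Y,M)$ that become invisible in $Y+\lambda M$ form a closed subspace of $L^1$. This subspace is invariant under localization in $Y$ and under translation and dilation of $M$. Its annihilator determines $\Pi_y$, and a Tauberian theorem of Wiener then gives the converse.

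\subsection{Notation}

Throughout, $X\in\R^k$ and $Y,M\in\R^m$ are random vectors (RVecs), and $X$ has a finite second moment. No moments of $Y$ or $M$ are assumed. Limits in $\lambda$ are taken as $\lambda\downarrow0$ through the positive reals.

\begin{center}
\begin{tabular}{ll}
$x[\ell]$, $\|x\|$, $\langle x,x'\rangle$ & Entry $\ell$ of $x$, Euclidean norm, and inner product.\\
$\|X\|_{L^2}$, $P_Y$ & $(\E\|X\|^2)^{1/2}$, and the distribution of $Y$.\\
$\MMSE(X|Y)$ & $\inf_g\|X-g(Y)\|_{L^2}^2=\|X\|_{L^2}^2-\|\E[X|Y]\|_{L^2}^2$.\\
$Z$, $\varphi$ & A standard Gaussian RVec in $\R^m$ independent of $Y$, and its density (PDF).\\
$\Leb$, $\ll$ & Lebesgue measure on $\R^m$, and absolute continuity.\\
$\|\kappa\|$ & The total variation norm $\sup_{|b|\le1}\int b\,d\kappa$ of a signed measure $\kappa$.\\
$\widehat\kappa$ & The Fourier transform $\omega\mapsto\int e^{-\ii\langle\omega,z\rangle}\kappa(dz)$.\\
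$X\mk Y\mk W$ & $X$ and $W$ are conditionally independent given $Y$.
\end{tabular}
\end{center}

\section{Discussion of Existing Results}
\label{s:existing}

Upper semicontinuity of the MMSE holds in wide generality~\cite{Knudsen,WVfun,YL,DK}. The difficulty lies in the lower bound. The result that we improve is the following.

\begin{thm}[{\cite[Theorems III.3 and III.4]{DK}}]
\label{thm:DK}
Let $(X_n,Y_n)\to(X,Y)$ in probability, let $\E\|X_n\|^2\to\E\|X\|^2<\infty$, and let \eqref{eq:markov} hold for all $n$. Then $\MMSE(X_n|Y_n)\to\MMSE(X|Y)$, and $\E[X_n|Y_n]\to\E[X|Y]$ in $L^2$.
\end{thm}

\begin{remark}
Condition~\eqref{eq:markov} says that the two-step processes $(Y,X)$ and $(Y_n,X_n)$ are causally coupled. Theorem~\ref{thm:DK} is thus closely related to Pammer's theorem that causal convergence and adapted weak convergence coincide for processes with their natural filtrations~\cite[Theorem~11]{Pammer}. Other sufficient conditions for the convergence of conditional expectations appear in~\cite{Goggin,CP,AF}. They involve, for instance, convergence of likelihood ratios or equicontinuity of conditional distributions.
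\end{remark}

The closest result without a Markov condition is due to Bryc and Smole\'nski.

\begin{thm}[\cite{BS}]
\label{thm:BS}
Let $X$ be integrable, and let $Y$ and $M$ be random variables.
\begin{enumerate}
\item If $Y$ has a PDF and $M$ is independent of $Y$, then $\E[X|Y+\lambda M]\to\E[X|Y]$ in $L^1$.
\item If $Y$ is countably valued, then the limit is $\E[X|Y,M]$.
\end{enumerate}
In general, $\E[X|Y+\lambda M]$ need not converge, even in distribution.
\end{thm}

The distribution of $Y$ therefore matters. This is also seen in the special case $X=M=Z$, which underlies the following notion of Wu and Verd\'u.

\begin{defn}[MMSE dimension~\cite{WVdim}]
The MMSE dimension of $Y$ is $\lim_{\lambda\downarrow0}\MMSE(Z|Y+\lambda Z)$, when this limit exists. For square-integrable $Y$, the expression under the limit equals $\lambda^{-2}\MMSE(Y|Y+\lambda Z)$.
\end{defn}

For scalar discrete, absolutely continuous, and mixed distributions, the MMSE dimension is the weight of the absolutely continuous part. For the Cantor distribution the limit does not exist~\cite{WVdim}. Pointwise limits of the normalized error are studied in~\cite{BDS}.

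Theorems~\ref{thm:DK} and~\ref{thm:BS} leave even simple models undecided.

\begin{example}
\label{ex:rectifier}
Let $X,N,Z$ be independent standard Gaussian variables, and set $Y=\max\{X+N,0\}$ and $M=X+Z$. The measurement $Y$ is neither discrete nor absolutely continuous, and $M$ depends on it. The conditional mutual information $I(X;Y+\lambda M|Y)=I(X;M|Y)$ is positive and does not depend on $\lambda$. Hence \eqref{eq:markov} does not hold, even approximately in this sense.
\end{example}

\section{Main Results}
\label{s:main}

\begin{table}[t]
\centering
\caption{Behavior of $\MMSE(X|Y+\lambda M)$ as $\lambda\downarrow0$, for regular $M$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{Distribution of $Y$} & \textbf{Conclusion}\\
\midrule
Thm.~\ref{thm:main} & Arbitrary & Bounds \eqref{eq:main}; continuity under \eqref{eq:NM}\\
Thm.~\ref{thm:converse} & Arbitrary & Continuity for all normal rotations of $M$ iff \eqref{eq:NM}\\
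Cor.~\ref{cor:scalar} & Arbitrary scalar & Continuity iff \eqref{eq:NM}\\
Thm.~\ref{thm:dim} & MMSE dimension $m$ & Continuity always holds\\
Cor.~\ref{cor:cantor} & Scalar, on a set of box dimension less than $1$ & Continuity iff $\E[X|Y,M]=\E[X|Y]$\\
Thm.~\ref{thm:rect} & Mixture of densities on manifolds & The limit is $\MMSE(X|Y,\Pi_YM)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the results of this section and the next. We begin by singling out the directions in which weak Gaussian noise cannot be told apart from the measurement.

\begin{defn}[tangent field]
\label{def:tangent}
A bounded Borel map $v:\R^m\to\R^m$ is \emph{tangent} to $P_Y$ if
\[
\E\big[\langle v(Y),Z\rangle\,\big|\,Y+\lambda Z\big]\to0\quad\text{in }L^1 .
\]
\end{defn}

\begin{lem}[normal spaces]
\label{lem:normal}
There is a Borel map $y\mapsto\Pi_y$ into the orthogonal projections of $\R^m$ such that a bounded Borel map $v$ is tangent to $P_Y$ if and only if (iff) $\Pi_Yv(Y)=0$ a.s. It is unique up to a $P_Y$-null set.
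\end{lem}

Appendix~\ref{app:normal} contains the proof. We fix the version constructed there, and call the range $N_y$ of $\Pi_y$ the \emph{normal space} at $y$. The idea of defining the tangent spaces of a measure through a class of vector fields comes from geometric measure theory~\cite{BBS,FM}; see also~\cite{AM}. The class used here is a different one, chosen to suit estimation.

\begin{defn}[regular disturbance]
\label{def:regular}
The RVec $M$ is \emph{regular} for $(X,Y)$ if there are a Borel set $B\subseteq\R^m\times\R^m$ and a probability measure $\rho$ on $\R^m$ such that
\begin{enumerate}
\item the restriction of $P_{Y,M}$ to $B$ is absolutely continuous with respect to $P_Y\otimes\Leb+\Leb\otimes\rho$;
\item $\E[X|Y,M]=\E[X|Y,\Pi_YM]$ a.s.\ on the event $\{(Y,M)\notin B\}$.
\end{enumerate}
\end{defn}

Each of the following implies regularity. Take $B=\R^m\times\R^m$ and $\rho=P_M$ in the first two cases, and $B=\emptyset$ in the last two.
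\begin{itemize}
\item (R1) $M$ has a conditional PDF given $Y$. This holds for any disturbance to which independent noise with a PDF is added.
\item (R2) $Y$ has a PDF and $P_{Y,M}\ll P_Y\otimes P_M$.
\item (R3) $X\mk Y\mk M$. This holds for $M=0$.
\item (R4) $\Pi_Y=I$ a.s.
\end{itemize}

\begin{thm}[MMSE continuity under the normal Markov condition]
\label{thm:main}
Let $M$ be regular for $(X,Y)$, and let $\lambda_n>0$ tend to zero. Let $X_n,Y_n,M_n$ be RVecs such that
\begin{enumerate}
\item $(X_n,Y_n)\to(X,Y)$ in probability;
\item $\E\|X_n\|^2\to\E\|X\|^2<\infty$;
\item $X\mk Y+\lambda_nM_n\mk Y_n$ for all $n$, and $\|P_{X,Y,M_n}-P_{X,Y,M}\|\to0$.
\end{enumerate}
Then the bounds \eqref{eq:main} hold. If \eqref{eq:NM} also holds, then
\[
\MMSE(X_n|Y_n)\to\MMSE(X|Y),\qquad \E[X_n|Y_n]\to\E[X|Y]\ \text{ in }L^2 .
\]
\end{thm}

\begin{remark}
For $M_n=M=0$, regularity and \eqref{eq:NM} are automatic, and Theorem~\ref{thm:main} reduces to Theorem~\ref{thm:DK}. Requirement~3 allows further processing of the disturbed measurement, such as quantization. It also allows $M_n=D_n+Z$ and $M=D+Z$, where $D_n\to D$ in probability and $Z$ is independent of $(X,Y,D,D_n)$, because translation of $\varphi$ is continuous in $L^1$.
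\end{remark}

The proof uses two lemmata. The first is an elementary restatement of the continuity problem, for which we claim no novelty. Its approximation argument is that of~\cite{WVfun,DK}.

\begin{lem}
\label{lem:criterion}
Assume requirements 1 and 2 of Theorem~\ref{thm:main}, and let $\xi=X-\E[X|Y]$. Then
\begin{gather}
\big\|\E[X_n|Y_n]-\E[X|Y]-\E[\xi|Y_n]\big\|_{L^2}\to0,\label{eq:est}\\
\MMSE(X_n|Y_n)=\MMSE(X|Y)-\|\E[\xi|Y_n]\|_{L^2}^2+o(1).\label{eq:gap}
\end{gather}
Hence, convergence of the MMSE to $\MMSE(X|Y)$, $L^2$ convergence of the estimator to $\E[X|Y]$, and $L^1$ convergence of $\E[\xi|Y_n]$ to zero are equivalent.
\end{lem}

\begin{IEEEproof}
Vitali's theorem gives $X_n\to X$ in $L^2$. Put $G=\E[X|Y]$. For bounded continuous $g$,
\[
\|G-\E[G|Y_n]\|_{L^2}\le\|G-g(Y_n)\|_{L^2}\to\|G-g(Y)\|_{L^2}.
\]
Such functions are dense in $L^2(P_Y)$, so $\E[G|Y_n]\to G$ in $L^2$. This proves \eqref{eq:est}. Moreover,
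\[
\E\langle G,\E[\xi|Y_n]\rangle=\E\langle\E[G|Y_n],\xi\rangle\to\E\langle G,\xi\rangle=0 .
\]
Thus $\|\E[X_n|Y_n]\|_{L^2}^2=\|G\|_{L^2}^2+\|\E[\xi|Y_n]\|_{L^2}^2+o(1)$, which gives \eqref{eq:gap}. Finally, the conditional expectations of a fixed square-integrable RVec have uniformly integrable squares. For them, convergence to zero in $L^1$ and in $L^2$ are equivalent.
\end{IEEEproof}

The second lemma is the main step. It is proved in Appendix~\ref{app:key}.

\begin{lem}
\label{lem:key}
Let $M$ be regular for $(X,Y)$, and let $\zeta=X-\E[X|Y,\Pi_YM]$. Then $\E[\zeta|Y+\lambda M]\to0$ in $L^2$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from \eqref{eq:gap}. For the lower bound, write $W_\lambda=Y+\lambda M$. Conditional expectation contracts $L^2$, so
\[
\|\E[X|W_\lambda]\|_{L^2}\le\|\E[X|Y,\Pi_YM]\|_{L^2}+\|\E[\zeta|W_\lambda]\|_{L^2}.
\]
By Lemma~\ref{lem:key},
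\begin{equation}
\label{eq:lower}
\liminf_{\lambda\downarrow0}\MMSE(X|W_\lambda)\ge\MMSE(X|Y,\Pi_YM).
\end{equation}

Let $W_n'=Y+\lambda_nM_n$. Requirement~3 gives $t_n:=\|P_{X,W_n'}-P_{X,W_{\lambda_n}}\|\to0$. Fix $c>0$. Estimators of $X\ind\{\|X\|\le c\}$ may be confined to the ball of radius $c$, so the MMSEs of this RVec given $W_n'$ and given $W_{\lambda_n}$ differ by at most $4c^2t_n$. For any $W$, the map $X\mapsto\sqrt{\MMSE(X|W)}$ is the distance to a subspace of $L^2$, and is therefore $1$-Lipschitz. Letting $n\to\infty$ and then $c\to\infty$ yields
\begin{equation}
\label{eq:tv}
\MMSE(X|W_n')-\MMSE(X|W_{\lambda_n})\to0 .
\end{equation}
The Lipschitz property and the Markov relation in requirement~3 give
\[
\sqrt{\MMSE(X_n|Y_n)}\ge\sqrt{\MMSE(X|Y_n)}-o(1)\ge\sqrt{\MMSE(X|W_n')}-o(1).
\]
Together with \eqref{eq:lower} and \eqref{eq:tv}, this proves \eqref{eq:main}. Under \eqref{eq:NM} the two ends of \eqref{eq:main} agree, and the estimator converges by Lemma~\ref{lem:criterion}.
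\end{IEEEproof}

We turn to the converse. Call the MMSE \emph{continuous along $M$} if
\[
\lim_{\lambda\downarrow0}\MMSE(X|Y+\lambda M)=\MMSE(X|Y).
\]
A \emph{normal rotation} is a Borel map $y\mapsto Q_y$ into the orthogonal matrices such that $Q_yv=v$ for all $v\perp N_y$.

\begin{thm}[necessity of the normal Markov condition]
\label{thm:converse}
Let $M$ be any RVec in $\R^m$.
\begin{enumerate}
\item If the MMSE is continuous along $Q_YM$ for every normal rotation $Q$, then \eqref{eq:NM} holds.
\item If $\rank\Pi_Y\le1$ a.s., then continuity along $M$ alone implies \eqref{eq:NM}.
\item If $M$ is regular and \eqref{eq:NM} holds, then the MMSE is continuous along $Q_YM$ for every normal rotation $Q$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:converse} contains the proof. For scalar measurements, the theorem splits the line into a set on which no Markov condition is needed and a set on which its conditional-mean version is indispensable.

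\begin{cor}[scalar measurements]
\label{cor:scalar}
Let $m=1$ and $R=\{y:\Pi_y=1\}$. For regular $M$, the MMSE is continuous along $M$ iff
\[
\E[X|Y,M]=\E[X|Y]\quad\text{a.s.\ on the event }\{Y\in R\}.
\]
The ``only if'' part holds for every $M$. The set $R$ is determined as follows: a Borel set $A$ satisfies $P_Y(A\cap R)=0$ iff
\begin{equation}
\label{eq:symmetry}
\lim_{\lambda\downarrow0}\frac1\lambda\int_\R\big|P_Y(A\cap[w-\lambda,w])-P_Y(A\cap[w,w+\lambda])\big|\,dw=0 .
\end{equation}
\end{cor}

The corollary is also proved in Appendix~\ref{app:converse}.

\begin{remark}
The normal spaces cannot be made smaller. Suppose that $y\mapsto\Pi_y'$ is a Borel map into the orthogonal projections, and that (R1) and $X\mk Y\mk\Pi_Y'M$ always imply continuity along $M$. Take $M=Z$ and $X=(I-\Pi_Y')Z$. By Lemma~\ref{lem:criterion}, the rows of $I-\Pi_y'$ are tangent. Hence $\Pi_Y(I-\Pi_Y')=0$ a.s., that is, the range of $\Pi_Y'$ contains $N_Y$.
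\end{remark}

\section{Evaluation of the Normal Spaces}
\label{s:eval}

We first identify the measurements for which no Markov condition is needed.

\begin{thm}[full MMSE dimension]
\label{thm:dim}
The following are equivalent:
\begin{enumerate}
\item $\Pi_Y=0$ a.s.;
\item the MMSE is continuous along $M$ for every square-integrable $X$ and every $M$ that has a conditional PDF given $Y$;
\item $Y$ has MMSE dimension $m$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Statement 1 implies statement 2 by Theorem~\ref{thm:main}. Taking $X=M=Z$ in statement 2 gives statement 3. Statement 3 means that $\E[Z|Y+\lambda Z]\to0$ in $L^2$. All constant maps are then tangent, which gives statement 1.
\end{IEEEproof}

Every $Y$ with a PDF has these properties (Lemma~\ref{lem:ac}), and so do some singular distributions (Example~\ref{ex:singular}). In the other direction, thin sets force large normal spaces. For a bounded set $A$, let $n_A(\lambda)$ be the least number of balls of radius $\lambda$ that cover $A$. The lower box dimension of $A$ is $\underline{\dim}\,A=\liminf_{\lambda\downarrow0}\log n_A(\lambda)/\log(1/\lambda)$.

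\begin{thm}[dimension bound]
\label{thm:box}
If $A$ is a bounded Borel set, then $\rank\Pi_y\ge m-\underline{\dim}\,A$ for $P_Y$-almost every $y\in A$.
\end{thm}

\begin{IEEEproof}
Suppose that $A'=\{y\in A:\rank\Pi_y=m-r\}$ has positive probability. Let $Y'$ have distribution $P_Y(\cdot\,|A')$ and be independent of $Z$, and let $\Pi_y'$ be its projections. A map $v$ is tangent to $P_Y$ iff
\[
\sup_{|b|\le1}\E[\langle v(Y),Z\rangle\,b(Y+\lambda Z)]\to0 .
\]
If $v$ vanishes outside $A'$, replacing $Y$ by $Y'$ only multiplies this expression by a constant. The columns of $\ind_{A'}(y)(I-\Pi_y)$ are therefore tangent to $P_{Y'}$, so $\rank\Pi'_{Y'}\le m-r$ a.s. By \eqref{eq:lower} with $X=M=Z$,
\[
\liminf_{s\downarrow0}\MMSE(Z|Y'+sZ)\ge\E[m-\rank\Pi'_{Y'}]\ge r .
\]
The I--MMSE formula~\cite{GSV} states that $\frac{d}{d\gamma}I(Y';\sqrt\gamma Y'+Z)=\frac12\MMSE(Y'|\sqrt\gamma Y'+Z)$, in nats. With $\gamma=s^{-2}$, it gives
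\[
I(Y';Y'+\lambda Z)=\int_\lambda^\infty\MMSE(Z|Y'+sZ)\,\frac{ds}s\ge(r-o(1))\log\frac1\lambda .
\]
Now let $J$ be the index of the first ball that contains $Y'$ in an optimal cover of $A$, and let $c_J$ be its center. Then
\[
I(Y';Y'+\lambda Z)\le H(J)+I(Y';Y'+\lambda Z|J)\le\log n_A(\lambda)+\frac{\E\|Y'-c_J\|^2}{2\lambda^2}\le\log n_A(\lambda)+\frac12 .
\]
The two bounds give $r\le\underline{\dim}\,A$.
\end{IEEEproof}

For thin scalar measurements we obtain an exact converse to Theorem~\ref{thm:DK} for additive disturbances.

\begin{cor}[Cantor-type measurements]
\label{cor:cantor}
Let $m=1$, and let $Y$ take values in a countable union of bounded Borel sets of lower box dimension less than one, for instance in the middle-thirds Cantor set. Then, for every $M$, the MMSE is continuous along $M$ iff $\E[X|Y,M]=\E[X|Y]$ a.s.
\end{cor}

\begin{IEEEproof}
By Theorem~\ref{thm:box}, $\Pi_Y=1$ a.s. Every $M$ is then regular by (R4), and Corollary~\ref{cor:scalar} applies.
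\end{IEEEproof}

We next show that the lower bound in \eqref{eq:main} is the exact limit for a large class of distributions. Call $Y$ \emph{rectifiable} if it lies a.s.\ in a countable union of disjoint Borel sets $A_j$ with the following property. Each $A_j$ is contained in an embedded $C^1$ submanifold $S_j\subseteq\R^m$ of dimension $d_j\in\{0,\ldots,m\}$, and the restriction of $P_Y$ to $A_j$ is absolutely continuous with respect to the surface measure of $S_j$.

\begin{thm}[exact limit for rectifiable measurements]
\label{thm:rect}
Let $Y$ be rectifiable. For $P_Y$-almost every $y\in A_j$, the space $N_y$ is the usual normal space of $S_j$ at $y$. For every regular $M$,
\[
\lim_{\lambda\downarrow0}\MMSE(X|Y+\lambda M)=\MMSE(X|Y,\Pi_YM).
\]
In particular, the MMSE is continuous along $M$ iff \eqref{eq:NM} holds.
\end{thm}

The proof is deferred to Appendix~\ref{app:rect}. For square-integrable $X$, the two parts of Theorem~\ref{thm:BS} are contained in the extreme cases $d_j=m$ with (R2) and $d_j=0$ with (R4).

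\begin{example}
In Example~\ref{ex:rectifier}, the limit is $\MMSE(X|Y,\ind\{Y=0\}M)$. The crosstalk is revealed completely when the rectifier is off, and not at all when it is on. If $Y$ has a density on the unit circle, exactly the radial component $\langle M,Y\rangle$ of a regular disturbance is revealed. If the entries of $Y$ are independent mixtures of an atom at zero and a PDF, exactly the entries $M[\ell]$ with $Y[\ell]=0$ are revealed.
\end{example}

\section{Singular Measurements and the Role of the Assumptions}
\label{s:examples}

The first two examples use random binary expansions. Let $Y=\sum_{j\ge1}D_j2^{-j}$, where the digits $D_j\in\{0,1\}$ are independent and $\mathrm{P}(D_j=1)=\frac12+\epsilon_j$. Define
\[
\delta(\lambda)=\E\big|\E[Z|Y+\lambda Z]\big|=\int\Big|\int\frac1\lambda\varphi'\Big(\frac{w-y}\lambda\Big)P_Y(dy)\Big|\,dw\le1 .
\]

\begin{lem}
\label{lem:digits}
If $2^{-n-1}<\lambda\le2^{-n}$ and $1\le L<n$, then $\delta(\lambda)\le2^{2-L}+2\sum_{j=n-L+1}^{n+L}|\epsilon_j|$.
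\end{lem}

\begin{IEEEproof}
Both $\int|\varphi'|$ and $\int|\varphi''|$ are less than one. Making the digits $n-L+1,\ldots,n+L$ fair changes $P_Y$ in norm, and hence $\delta(\lambda)$, by at most the second term of the bound. Making all later digits fair moves $Y$ by at most $2^{-n-L}\le2^{1-L}\lambda$, and so changes $\delta(\lambda)$ by at most $2^{1-L}$. The resulting PDF $p$ is constant on dyadic intervals of length $2^{L-n}$. Its distributional derivative thus satisfies $\|p'\|\le2^{n-L+1}$, and its own value of $\delta(\lambda)$ is at most $\lambda\|p'\|\le2^{1-L}$.
\end{IEEEproof}

\begin{example}[a singular measurement that needs no Markov condition]
\label{ex:singular}
Take $\epsilon_j=1/(4\sqrt j)$. Since $\sum\epsilon_j^2=\infty$, $P_Y$ is singular by Kakutani's dichotomy~\cite{Kakutani}. Letting $n\to\infty$ and then $L\to\infty$ in Lemma~\ref{lem:digits} gives $\delta(\lambda)\to0$, so $\Pi_Y=0$. The MMSE is therefore continuous along every $M$ that satisfies (R1), although $P_Y$ and $P_{Y+\lambda M}$ are mutually singular for all $\lambda>0$. Singular measures that look uniform at small scales are classical; see~\cite{FP}.
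\end{example}

\begin{example}[the rotations in Theorem~\ref{thm:converse} cannot be omitted]
\label{ex:rotation}
Let $Y[1]$ and $Y[2]$ be independent binary expansions. The digits of $Y[1]$ in positions $4^l$ and those of $Y[2]$ in positions $2\cdot4^l$, $l\ge1$, are zero. All other digits are fair. Take $M=Z$ and $X=Z[1]Z[2]$. By independence,
\[
\E\big|\E[X|Y+\lambda Z]\big|=\delta_1(\lambda)\delta_2(\lambda),
\]
where $\delta_\ell$ is the function $\delta$ of $Y[\ell]$. For fixed $L$ and large $n$, the window in Lemma~\ref{lem:digits} misses one of the two sets of positions. The product therefore tends to zero. As $\E[X|Y]=0$, the MMSE is continuous along $M$ by Lemma~\ref{lem:criterion}.

We now show that $\Pi_Y=I$ a.s., so that \eqref{eq:NM} fails. Let $v$ be tangent. By Lemma~\ref{lem:normal}, we may multiply $v$ by the sign of $v[1]$, so assume $v[1]\ge0$. Take $n=4^l$ and $\lambda=2^{-n}$, and let $U_n$ be the fractional part of $2^nY[1]$. Since the $n$th digit is zero,
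\[
\E\big[\langle v(Y),Z\rangle\,e^{\ii\pi2^n(Y[1]+\lambda Z[1])}\big]=\ii\pi e^{-\pi^2/2}\,\E\big[v[1](Y)\,e^{\ii\pi U_n}\big].
\]
The left side tends to zero because $v$ is tangent. The variable $U_n$ is asymptotically uniform on $[0,1]$, and it is eventually independent of any fixed finite set of digits. Approximating $v[1](Y)$ in $L^1$ by functions of finitely many digits shows that the right side tends to $-2e^{-\pi^2/2}\,\E[v[1](Y)]$. Thus $v[1](Y)=0$ a.s. The same argument with $n=2\cdot4^l$ gives $v[2](Y)=0$ a.s.
\end{example}

\begin{example}[regularity cannot be omitted in Theorem~\ref{thm:main}]
\label{ex:regularity}
Let $Y$ be uniform on $[0,1)$, and let $X$ be an independent fair bit. Then $\Pi_Y=0$, so \eqref{eq:NM} holds for every $M$. Write $\{t\}$ for the fractional part of $t$, and set
\[
a_j=2^{-j^2},\qquad h(y)=-\sum_{j\ge1}a_j\{y/a_j^2\},\qquad M=Xh(Y).
\]
Consider $y+a_nh(y)$ on a dyadic interval of length $a_n^2$. The term $j=n$ cancels the variation of $y$. A term $j<n$ is affine there and varies by at most $a_n^2\cdot a_n/a_j$. A term $j>n$ varies by at most $a_n^2\cdot a_j/a_n$. Hence $Y+a_nh(Y)$ lies in a finite union $E_n$ of intervals of total length at most
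\[
\eta_n=\sum_{j<n}\frac{a_n}{a_j}+\sum_{j>n}\frac{a_j}{a_n}\to0 .
\]
The estimator $\ind\{Y+a_nM\in E_n\}$ errs with probability at most $\eta_n/2$. Thus $\MMSE(X|Y+a_nM)\to0$, whereas $\MMSE(X|Y)=1/4$.
\end{example}

\section{Discussion and Future Work}
\label{s:discussion}

For regular disturbances, the Markov condition of~\cite{DK} is needed only for the normal component, and only at the level of conditional means. The weaker condition characterizes continuity along a given disturbance when the measurement is scalar, rectifiable, or of full MMSE dimension. For every measurement, it characterizes continuity along all normal rotations of the disturbance.

Several problems remain open. For a general vector measurement and a single disturbance, Example~\ref{ex:rotation} shows that \eqref{eq:NM} need not be necessary, and we have no explicit criterion. We also have none for irregular disturbances such as that of Example~\ref{ex:regularity}. Our converse concerns the limit over all $\lambda\downarrow0$, and says nothing about continuity along one prescribed sequence of scales. Finally, we treated only the squared error. The Bregman and metric costs of~\cite{DK} are natural next cases.

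\appendices

\section{Proof of Lemma~\ref{lem:normal} and Two Auxiliary Results}
\label{app:normal}

Write $\mu=P_Y$. For a finite signed measure $\kappa$ on $\R^m\times\R^m$, let $T_\lambda\kappa$ be its image under $(y,z)\mapsto y+\lambda z$. Then $\|T_\lambda\kappa\|\le\|\kappa\|$. If $V$ is an integrable random variable and $\kappa(C)=\E[V\ind\{(Y,M)\in C\}]$, then $T_\lambda\kappa$ has density $\E[V|Y+\lambda M=\cdot\,]$ with respect to $P_{Y+\lambda M}$. Hence
\begin{equation}
\label{eq:identity}
\|T_\lambda\kappa\|=\E\big|\E[V|Y+\lambda M]\big| .
\end{equation}

Let $\cL$ be the real space $L^1(\mu\otimes\Leb)$. We identify $F\in\cL$ with the measure $F(y,z)\mu(dy)dz$, and define the closed subspace
\[
\cK=\Big\{F\in\cL:\lim_{\lambda\downarrow0}\|T_\lambda F\|=0\Big\}.
\]
Since $\cL$ is separable, the unit ball of the annihilator $\cK^\perp\subseteq L^\infty(\mu\otimes\Leb)$ contains a weak$^*$ dense sequence $H_1,H_2,\ldots$. Choose Borel versions with $|H_j|\le1$. By the Hahn--Banach theorem,
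\begin{equation}
\label{eq:HB}
F\in\cK\iff\iint F(y,z)H_j(y,z)\,dz\,\mu(dy)=0\ \text{ for all }j .
\end{equation}
The next lemma turns this into a condition at each point $y$.

\begin{lem}
\label{lem:local}
A function $F\in\cL$ belongs to $\cK$ iff, for $\mu$-almost every $y$,
\begin{equation}
\label{eq:local}
\int F(y,z)H_j(y,sz+h)\,dz=0\qquad\text{for all }j\ge1,\ s>0,\ h\in\R^m .
\end{equation}
\end{lem}

\begin{IEEEproof}
The ``if'' part follows from \eqref{eq:HB} with $s=1$ and $h=0$. For the other part, we prove two invariance properties of $\cK$. Let $F\in\cK$.

First, $a(y)F(y,z)\in\cK$ for every bounded Borel function $a$. If $a$ is also continuous, dominated convergence gives
\[
\|T_\lambda(aF)-a\,T_\lambda F\|\le\iint|a(y)-a(y+\lambda z)|\,|F(y,z)|\,dz\,\mu(dy)\to0,
\]
so $aF\in\cK$. A general $a$ is a $\mu$-a.e.\ limit of uniformly bounded continuous functions, and $\cK$ is closed.

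Second, $F_{s,h}(y,z)=s^{-m}F(y,(z-h)/s)$ belongs to $\cK$. Indeed, $T_\lambda F_{s,h}$ is the translate of $T_{\lambda s}F$ by $\lambda h$.

Apply \eqref{eq:HB} to $aF_{s,h}$ for all $a$. For each fixed $(j,s,h)$, the integral in \eqref{eq:local} then vanishes for almost every $y$. Outside one null set, $F(y,\cdot)$ is integrable and the integral vanishes for all $j$ and all rational $(s,h)$. It is continuous in $(s,h)$, because translation and dilation are continuous in $L^1(\R^m)$. This proves \eqref{eq:local}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:normal}]
Define the smooth functions
\[
u_{j,y,s}(h)=\int\varphi(z)H_j(y,sz+h)\,dz,\qquad\text{for which}\qquad s\nabla u_{j,y,s}(h)=\int z\,\varphi(z)H_j(y,sz+h)\,dz .
\]
Let $N_y$ be the span of the vectors $\nabla u_{j,y,s}(h)$ over all $j,s,h$, and let $\Pi_y$ be the orthogonal projection onto $N_y$. By continuity, rational $(s,h)$ give the same span. Thus $N_y$ is spanned by countably many Borel functions of $y$, and the Gram--Schmidt procedure shows that $\Pi_y$ is Borel.

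By \eqref{eq:identity}, $v$ is tangent iff $\langle v(y),z\rangle\varphi(z)\in\cK$. By Lemma~\ref{lem:local}, this holds iff $v(y)\perp N_y$ for almost every $y$. If $\Pi'$ has the same property, testing the columns of $I-\Pi$ and of $I-\Pi'$ shows that the two projections have the same kernel almost everywhere.
\end{IEEEproof}

We next derive a sufficient condition and a necessary condition for membership in $\cK$.

\begin{lem}
\label{lem:suff}
If the image of $F\in\cL$ under $(y,z)\mapsto(y,\Pi_yz)$ is the zero measure, then $F\in\cK$.
\end{lem}

\begin{IEEEproof}
The gradient of $u_{j,y,s}$ takes values in $N_y$, so $u_{j,y,s}(z)=u_{j,y,s}(\Pi_yz)$. This is a bounded Borel function of $(y,\Pi_yz)$. Hence
\[
\iint F(y,z)\,u_{j,y,s}(z)\,dz\,\mu(dy)=0 .
\]
The function $u_{j,y,s}$ is a Gaussian mollification of $H_j(y,\cdot)$, and converges to it weak$^*$ in $L^\infty(\R^m)$ as $s\downarrow0$. Dominated convergence in $y$ gives the right side of \eqref{eq:HB}.
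\end{IEEEproof}

The necessary condition uses the following form of Wiener's Tauberian theorem.

\begin{thm}[{\cite[Theorem~9.3]{Rudin}}]
\label{thm:wiener}
If $f\in L^1(\R^m)$, $H\in L^\infty(\R^m)$, and $f*H=0$, then $\widehat f$ vanishes on the support of the tempered distribution $\widehat H$.
\end{thm}

\begin{lem}
\label{lem:nec}
For each $y$ with $N_y\ne\{0\}$, one can choose a nonzero $\omega_y\in N_y$ so that the following holds. For every $F\in\cK$ and $\mu$-almost every such $y$, the Fourier transform $\widehat F(y,\cdot)$ of $F(y,\cdot)$ vanishes on the line $\R\omega_y$.
\end{lem}

\begin{IEEEproof}
If $N_y\ne\{0\}$, then some $H=H_j(y,\cdot)$ is not almost everywhere constant. A distribution supported at the origin is the transform of a polynomial, and a bounded polynomial is constant. The support of $\widehat H$ therefore contains a point $\omega_y\ne0$. We will not need this choice to be measurable in $y$.

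For $v\perp N_y$, the derivative of $H*\varphi=u_{j,y,1}$ along $v$ is zero. Thus $\langle v,\omega\rangle e^{-\|\omega\|^2/2}\widehat H=0$, and $\widehat H$ is supported in $v^\perp$. It follows that $\omega_y\in N_y$.

Let $F\in\cK$, and let $y$ satisfy \eqref{eq:local}. With $f_s(w)=s^{-m}F(y,-w/s)$, that equation reads $f_s*H=0$. Theorem~\ref{thm:wiener} gives
\[
0=\widehat{f_s}(\omega_y)=\widehat F(y,-s\omega_y)\qquad\text{for all }s>0 .
\]
Since $F$ is real, the transform also vanishes at $s\omega_y$. By continuity it vanishes at the origin.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}

We first treat the absolutely continuous part of $\mu$. The argument is the standard one based on continuity of translation in $L^1$, and its conclusion extends part 1 of Theorem~\ref{thm:BS}.

\begin{lem}
\label{lem:ac}
Let $\rho$ be a probability measure on $\R^m$, and let $\kappa\ll\Leb\otimes\rho$ be a finite signed measure. Then $T_\lambda\kappa$ converges in norm to the $y$-marginal of $\kappa$. Moreover, $\Pi_y=0$ almost everywhere for any measure that is absolutely continuous with respect to both $\mu$ and $\Leb$.
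\end{lem}

\begin{IEEEproof}
Write $\kappa=G(y,z)\,dy\,\rho(dz)$. The distance between $T_\lambda\kappa$ and the marginal is at most
\[
\iint|G(w-\lambda z,z)-G(w,z)|\,dw\,\rho(dz).
\]
The inner integral tends to zero for $\rho$-almost every $z$, and is at most $2\int|G(w,z)|\,dw$. Dominated convergence gives the first claim.

Choose a Borel set $A$ such that the restriction of $\mu$ to $A$ is its absolutely continuous part $p(y)dy$. The measure $z[\ell]\,p(y)dy\,\varphi(z)dz$ has zero $y$-marginal. By the first claim and \eqref{eq:identity}, $\ind_Ae_\ell$ is tangent for each coordinate vector $e_\ell$. Hence $\Pi_y=0$ for $p(y)dy$-almost every $y$. A measure as in the second claim is absolutely continuous with respect to $p(y)dy$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Fix a coordinate $\ell$, and let $\kappa(C)=\E[\zeta[\ell]\ind\{(Y,M)\in C\}]$. The density of $\kappa$ with respect to $P_{Y,M}$ is entry $\ell$ of $\E[X|Y,M]-\E[X|Y,\Pi_YM]$. It vanishes outside the set $B$ of Definition~\ref{def:regular}. Thus $\kappa$ has a density $f$ with respect to $\mu\otimes\Leb+\Leb\otimes\rho$, and
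\[
\kappa=\kappa_1+\kappa_2,\qquad\kappa_1=f\cdot(\mu\otimes\Leb)\in\cL,\qquad\kappa_2=f\cdot(\Leb\otimes\rho).
\]
Since $|\kappa_2|\le|\kappa|$, the $y$-marginal of $|\kappa_2|$ is absolutely continuous with respect to both $\mu$ and $\Leb$. By Lemma~\ref{lem:ac}, $\Pi_y=0$ almost everywhere for this marginal.

Let $g(y)dy$ be the $y$-marginal of $\kappa_2$, and put $\kappa_3=g(y)\varphi(z)\,dy\,dz$. Then $\kappa_3\in\cL$, because $g(y)dy\ll\mu$. By Lemma~\ref{lem:ac},
\begin{equation}
\label{eq:replace}
\|T_\lambda(\kappa_2-\kappa_3)\|\to0 .
\end{equation}
Under $(y,z)\mapsto(y,\Pi_yz)$, both $\kappa_2$ and $\kappa_3$ are mapped to the product of $g(y)dy$ and a unit mass at zero. The image of $\kappa$ is zero, since $\E[\zeta|Y,\Pi_YM]=0$. Hence the image of $\kappa_1+\kappa_3$ is zero, and $\kappa_1+\kappa_3\in\cK$ by Lemma~\ref{lem:suff}. With \eqref{eq:replace}, this gives $\|T_\lambda\kappa\|\to0$.

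By \eqref{eq:identity}, $\E[\zeta|Y+\lambda M]\to0$ in $L^1$. Convergence in $L^2$ follows from uniform integrability, as in Lemma~\ref{lem:criterion}.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:scalar}}
\label{app:converse}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Let $\xi=X-\E[X|Y]$, and fix a coordinate $\ell$. Using a regular conditional distribution, define
\[
\kappa_y(C)=\E\big[\xi[\ell]\ind\{M\in C\}\,\big|\,Y=y\big].
\]
For almost every $y$, this is a finite signed measure with $\widehat\kappa_y(0)=0$. For parts 1 and 2, it suffices to prove that
\begin{equation}
\label{eq:vanish}
\widehat\kappa_y=0\ \text{ on }N_y\qquad\text{for $\mu$-almost every }y .
\end{equation}
Indeed, the image of $\kappa_y$ under $\Pi_y$ has transform $\omega\mapsto\widehat\kappa_y(\Pi_y\omega)$, so \eqref{eq:vanish} makes it the zero measure. Then $\E[\xi[\ell]\,b(Y,\Pi_YM)]=0$ for all bounded Borel $b$, which is entry $\ell$ of \eqref{eq:NM}. Points with $N_y=\{0\}$ already satisfy \eqref{eq:vanish}, and we consider only the other points.

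Suppose that the MMSE is continuous along $Q_YM$, and define
\[
F(y,z)=\int\varphi(z-Q_yz')\,\kappa_y(dz') .
\]
Then $F\in\cL$, and $T_\lambda F$ is the convolution of the measure $\E[\xi[\ell]\ind\{Y+\lambda Q_YM\in\cdot\,\}]$ with $P_{\lambda Z}$. By \eqref{eq:identity} and Lemma~\ref{lem:criterion},
\[
\|T_\lambda F\|\le\E\big|\E[\xi[\ell]\,|\,Y+\lambda Q_YM]\big|\to0 .
\]
Thus $F\in\cK$. Since $\widehat F(y,\omega)=e^{-\|\omega\|^2/2}\,\widehat\kappa_y(Q_y^T\omega)$, Lemma~\ref{lem:nec} shows that, for almost every $y$,
\begin{equation}
\label{eq:line}
\widehat\kappa_y(t\,Q_y^T\omega_y)=0\qquad\text{for all }t\in\R .
\end{equation}
If $\dim N_y=1$, then \eqref{eq:line} with $Q=I$ is \eqref{eq:vanish}. This proves part 2.

For part 1, use the normal rotations $Q_y=\exp(\Pi_yS\Pi_y)$, where $S$ ranges over the skew-symmetric matrices with rational entries. Outside one null set, \eqref{eq:line} holds for all of them. As $\widehat\kappa_y$ is continuous, it then holds for all real skew-symmetric $S$. These matrices give every rotation of $N_y$, and the rotations of $N_y$ act transitively on its lines through the origin. This proves \eqref{eq:vanish}.

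For part 3, let $M'=Q_YM$. Since $Q_y$ commutes with $\Pi_y$, we have $\sigma(Y,M')=\sigma(Y,M)$ and $\sigma(Y,\Pi_YM')=\sigma(Y,\Pi_YM)$. Hence $M'$ satisfies \eqref{eq:NM}. To see that it is regular, consider the Borel isomorphism $\Theta(y,z)=(y,Q_yz)$. Split the restriction of $P_{Y,M}$ to $B$ into nonnegative measures $\nu_1\ll\mu\otimes\Leb$ and $\nu_2\ll\Leb\otimes\rho$. The map $\Theta$ preserves $\mu\otimes\Leb$. It is the identity $\nu_2$-almost everywhere, because there $\Pi_y=0$ by Lemma~\ref{lem:ac}. So $M'$ is regular with the set $\Theta(B)$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:scalar}]
The conditional mean $\E[X|Y,\Pi_YM]$ equals $\E[X|Y,M]$ on $\{Y\in R\}$ and $\E[X|Y]$ on its complement. The stated condition is therefore \eqref{eq:NM}, and the first two claims follow from Theorem~\ref{thm:main} and part 2 of Theorem~\ref{thm:converse}.

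Condition \eqref{eq:symmetry} says that $F(y,z)=\ind_A(y)\big(\ind_{[0,1]}(z)-\ind_{[-1,0]}(z)\big)$ belongs to $\cK$. If $\mu(A\cap R)=0$, this holds by Lemma~\ref{lem:suff}. Conversely, if $F\in\cK$, then Lemma~\ref{lem:nec} gives $F(y,\cdot)=0$ for almost every $y\in R$, so $\mu(A\cap R)=0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:rect}}
\label{app:rect}

After subdividing the sets $A_j$, we may assume that each $S_j$ is a graph. That is, in suitable orthogonal coordinates, $S_j=\Phi_j(U_j)$ with $\Phi_j(u)=(u,\psi_j(u))$, where $U_j\subseteq\R^{d_j}$ is open and $\psi_j$ is $C^1$ with a bounded derivative. For $d_j=0$ the graph is a point. Let $P_j(u)$ be the orthogonal projection onto the usual normal space of $S_j$ at $\Phi_j(u)$. It is continuous in $u$, and $P_j(u)D\Phi_j(u)=0$. For $y=\Phi_j(u)\in A_j$, put $\Pi_y^\circ=P_j(u)$.

\textit{Step 1: directions along $S_j$ are tangent.} We use integration by parts, as in the theory of vector fields whose divergence is a measure~\cite{BBS,FM}. Fix $j$ and $1\le\ell\le d_j$, and omit the index $j$. For $q\in L^1(U)$, let $\kappa_q$ be the image of the measure
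\[
q(u)\,\langle\partial_\ell\Phi(u),z\rangle\,\varphi(z)\,du\,dz
\]
under $(u,z)\mapsto(\Phi(u),z)$. Then $\|\kappa_q\|\le C\int|q|$, where $C=\sup\|\partial_\ell\Phi\|$. For $q\in C_c^1(U)$ and $b\in C_c^\infty(\R^m)$, integrate by parts first in $z$ and then in $u$:
\begin{align*}
\int b\,d(T_\lambda\kappa_q)&=\lambda\iint q(u)\,\langle\partial_\ell\Phi(u),\nabla b(\Phi(u)+\lambda z)\rangle\,\varphi(z)\,du\,dz\\
&=-\lambda\iint\partial_\ell q(u)\,b(\Phi(u)+\lambda z)\,\varphi(z)\,du\,dz .
\end{align*}
Hence $\|T_\lambda\kappa_q\|\le\lambda\int|\partial_\ell q|$. By density, $\|T_\lambda\kappa_q\|\to0$ for every $q\in L^1(U)$.

Choose $q$ so that the image of $q(u)du$ under $\Phi$ is the restriction of $\mu$ to $A$. By \eqref{eq:identity}, the map that equals $\partial_\ell\Phi(\Phi^{-1}(y))$ on $A$ and zero elsewhere is tangent. Lemma~\ref{lem:normal} now gives
\begin{equation}
\label{eq:inclusion}
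N_Y\subseteq\operatorname{range}\Pi_Y^\circ\quad\text{a.s.}
\end{equation}

\textit{Step 2: the normal component can be recovered.} Let $M$ be arbitrary, let $W_\lambda=Y+\lambda M$, and fix $\epsilon>0$. Choose finitely many compact sets $K_j\subseteq A_j$ whose union $K$ satisfies $\mu(K)>1-\epsilon$. They have disjoint open neighborhoods $O_j\subseteq U_j\times\R^{m-d_j}$. In the coordinates of $S_j$, let $w'$ denote the first $d_j$ entries of $w$. Define
\[
G_\lambda(w)=\lambda^{-1}P_j(w')\big(w-\Phi_j(w')\big)\qquad\text{for }w\in O_j,
\]
and $G_\lambda=0$ outside the sets $O_j$. If $Y=\Phi_j(u)\in K_j$, then $W_\lambda\in O_j$ for all small $\lambda$, and
\[
\frac{W_\lambda-\Phi_j(W_\lambda')}\lambda=M-\frac{\Phi_j(u+\lambda M')-\Phi_j(u)}\lambda\to M-D\Phi_j(u)M' .
\]
Therefore $G_\lambda(W_\lambda)\to\Pi_Y^\circ M$ on the event $\{Y\in K\}$. For bounded continuous $b:\R^m\times\R^m\to\R^k$, the estimator $b(W_\lambda,G_\lambda(W_\lambda))$ gives
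\[
\limsup_{\lambda\downarrow0}\sqrt{\MMSE(X|W_\lambda)}\le\|X-b(Y,\Pi_Y^\circ M)\|_{L^2}+2\sqrt\epsilon\,\sup\|b\| .
\]
Let $\epsilon\downarrow0$, and then take the infimum over $b$. Such functions are dense in the relevant $L^2$ space, so
\begin{equation}
\label{eq:upper}
\limsup_{\lambda\downarrow0}\MMSE(X|W_\lambda)\le\MMSE(X|Y,\Pi_Y^\circ M).
\end{equation}

\textit{Step 3: the two projections agree.} Apply \eqref{eq:lower} and \eqref{eq:upper} with $X=M=Z$. This gives $\E[m-\rank\Pi_Y]\le\E[m-\rank\Pi_Y^\circ]$. In view of \eqref{eq:inclusion}, $\Pi_Y=\Pi_Y^\circ$ a.s. For any $X$ and any regular $M$, the bounds \eqref{eq:lower} and \eqref{eq:upper} therefore coincide, which proves the theorem. \hfill\IEEEQED

\end{document}
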